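# Sharply Optimal Adaptive Procedure for Piecewise-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary bandit, the reward distributions of $K$ arms change at unknown times, which split $T$ steps into $M$ stationary segments. Algorithms that do not know $M$ are known to be optimal up to logarithmic factors. We prove that knowing $M$ is asymptotically worthless, even for the leading constant. Let $\mathcal R^*(T,M)$ be the minimax regret of an agent who is told both $T$ and $M$. One policy, told neither, has regret at most $(1+O(1/\log T))\,\mathcal R^*(T,M)$ simultaneously for all $M$ between $\mathrm{polylog}(T)$ and $T/K$. Nothing is assumed about the size or spacing of the changes, and the result also holds when $M$ counts only switches of the best arm. The proof is a general reduction: for any bandit problem with finitely many arms and observations, adaptation to the rate $\sqrt{MT}$ implies adaptation to the exact minimax regret. It also shows that an algorithm such as M-UCB can be tuned online, instance by instance, at a cost negligible beside $\sqrt{MKT}$.

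## 1 Introduction

In a multi-armed bandit (MAB), an agent repeatedly pulls one of $K$ arms and sees only that arm's reward. When rewards come from users or markets, their distributions often stay fixed for a while and then move. The piecewise-stationary bandit models this by cutting $T$ steps into $M$ stationary segments with unknown end points.

The number $M$ governs how much the agent should explore. Cao, Wen, Kveton and Xie (2019) obtain regret $O(\sqrt{MKT\log T})$ with M-UCB, which combines UCB, forced exploration and a two-sample test. Their model treats $M$ as unknown, but their bound uses $M$ to set the exploration rate. Later algorithms do without $M$ and attain the order $\sqrt{MKT}$ up to logarithms. These results leave open whether knowing $M$ is worth a logarithmic factor, a constant factor, or nothing.

There are reasons to expect a price. An agent may have to explore heavily to discover that changes are frequent, and that exploration is wasted if they are rare. For switching regret against an adaptive adversary, even the rate cannot be attained for all numbers of switches at once (Marinov and Zimmert, 2021).

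We show that in the piecewise-stationary model there is asymptotically no price. A single policy satisfies, for all $T$ and $M$,

$$
\mathcal R(T)\le \mathcal R^*(T,M)+O\!\left(\frac{\sqrt{MKT}}{\log T}\right)+\sqrt{KT}\,\mathrm{polylog}(T).
$$

The coefficient of $\mathcal R^*$ is one, and an additive term of order $\sqrt T$ cannot be avoided in general. We never compute $\mathcal R^*$, so any upper bound proved for known $M$ transfers to unknown $M$ with its leading constant.

The procedure, Certify-and-Select (CAS), rests on three ideas.

1. The minimax regret is nearly attained by restarting one policy on short stretches of time. This gives a candidate policy for each frequency of change.
2. A candidate for frequent changes is too expensive to run on speculation. CAS first probes it rarely and compares it with a crude adaptive policy. If the probes seldom win, the crude policy is already as good as the candidate. If they often win, the crude policy has large regret, which certifies that there are enough changes to pay for the candidate.
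3. After certification, every candidate costs at most a polylogarithmic multiple of $\sqrt{MKT}$. One can then select among them with negligible overhead.

The result is asymptotic. The polylogarithms have large exponents, the minimax candidates are not claimed to be efficiently computable, and we report no experiments.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes CAS, Section 5 states its guarantees and outlines the proof, and Section 6 concludes. Full proofs are in the Appendix.

## 2 Literature Review

Passive methods forget old data at a rate chosen from $M$. They include discounted and sliding-window UCB (Garivier and Moulines, 2011) and EXP3.S and its variants (Auer et al., 2002; Audibert and Bubeck, 2010). Active methods such as M-UCB restart when a detector fires. Besson et al. (2022), Li et al. (2024) and Huang et al. (2025) give active methods that do not need $M$, under conditions on the size and spacing of the changes.

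Without such conditions, Auer et al. (2019) and Chen et al. (2019) attain the order $\sqrt{MKT}$ up to logarithms with $M$ unknown. Wei and Luo (2021) extend this to linear bandits and reinforcement learning. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) replace $M$ by the number of best-arm switches. Qian and Wei (2026) and Zhang (2026) study adaptation in noiseless and adversarial variants. To our knowledge, no earlier result matches the exact minimax regret. Our theorem takes a rate-optimal policy of this kind as input and removes its loss. It is a bandit analogue of the sharp adaptation theorem of Efromovich and Pinsker (1984) in nonparametric estimation.

Several ingredients are borrowed. Reserving steps for monitoring and comparing running sums follow Cao et al. Random probing at all time scales follows Auer et al. (2019), Chen et al. and Wei and Luo. Abandoning a policy that falls behind resembles regret balancing (Pacchiano et al., 2020). Passing from a hard constraint to a product prior is the minimax-Bayes method of Pinsker (1980) and Donoho and Johnstone (1994). Selecting a policy for each block is the bandit-over-bandit idea of Cheung et al. (2019), whose version has overhead of order $T^{3/4}$. The new point is that probes against an independently generated benchmark certify the scale of the regret, which makes selection lossless to first order.

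## 3 Problem Formulation

### 3.1 Piecewise-Stationary Bandit

There are $K$ arms and a finite set of observations. Each observation determines a reward in $[0,1]$. A *model* assigns an observation distribution to each arm, and the agent knows a class $\mathcal F$ of models. An *environment* is a sequence $f_1,\dots,f_T\in\mathcal F$ fixed in advance. At step $t$ the agent pulls $A_t$ and receives a fresh observation from $f_t$. The class is arbitrary, so it can encode structure such as linear rewards.

Fix a collection of subsets of $\mathcal F$, called *regimes*, that covers $\mathcal F$. The *number of segments* of an environment is the least $m$ such that it can be cut into $m$ intervals, each staying in one regime. There are two main examples.

- **Change-points.** Each regime is a single model.
- **Best-arm switches.** Regime $k$ consists of the models in which arm $k$ is optimal.

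Write $m_J$ for the number of segments in an interval $J$. Deleting steps, or repeating the last model, does not increase $m$. A concatenation has at most as many segments as its parts have in total. For disjoint intervals,

$$
\sum_J(m_J-1)\le m-1. \tag{1}
$$

The model of Cao et al. allows arbitrary rewards in $[0,1]$. We call it the *standard MAB*. It reduces to the Bernoulli class by replacing each reward $x$ with a Bernoulli$(x)$ draw, and the two have the same minimax regret.

### 3.2 Regret Minimization

Let $\mu_t(k)$ be the mean reward of arm $k$ at step $t$. Put $\mu_t^*=\max_k\mu_t(k)$ and $\Delta_t(k)=\mu_t^*-\mu_t(k)$. The *regret* on a set of steps is the sum of $\Delta_t(A_t)$ over that set, and $\mathcal R(T)$ is the expected regret on the first $T$ steps. Define

$$
\mathcal R^*(T,M)=\min_{\text{policies}}\ \sup_{\text{at most }M\text{ segments}}\mathcal R(T).
$$

The minimizing policy may be randomized and may depend on $T$ and $M$. The function $\mathcal R^*$ is nondecreasing in both arguments, and

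$$
\mathcal R^*(T_1,M_1)+\mathcal R^*(T_2,M_2)\le\mathcal R^*(T_1+T_2,M_1+M_2). \tag{2}
$$

To see (2), choose a nearly worst environment for the first $T_1$ steps. The policy's continuation is then a randomized policy, against which one chooses the second part.

### 3.3 Monitoring Through a Side Channel

Our monitoring device runs a *base policy* $\mathcal C$ on a small fraction of the steps.

**Algorithm 1: side channel with parameters $(d,n)$.** Cut $n(d+1)$ steps into $n$ *frames* of $d+1$ steps, and start $\mathcal C$ with horizon $n$. In frame $i$:

1. Ask $\mathcal C$ for an arm $a_i$.
2. Choose one step of the frame uniformly at random as the *side step*. Pull $a_i$ there and return the observation to $\mathcal C$.
3. Leave the other $d$ steps, the *main steps*, to another policy.

For an interval $J$ of $|J|$ frames, define:

- $Y(J)$, the total reward on its side steps;
- $X(J)$ and $R(J)$, the total reward and regret on its main steps, divided by $d$;
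- $G(J)$, the value $R(J)$ would take if the main steps of each frame $i$ copied $a_i$.

The observable difference $X(J)-Y(J)$ estimates $G(J)-R(J)$.

The *side data* are the positions, arms and observations of the side steps. They do not depend on play in the main steps, so we may draw them in advance. Given the side data, $G$ and $Y$ are deterministic and the main steps form a fixed environment.

## 4 CAS Algorithm

The inputs are a bound $H$ on the horizon, an integer $s\ge8$, a base policy $\mathcal C$, a scale $\Lambda$, and $N$ *candidates*. Candidate $j$ consists of a power of two $\ell_j$ and a policy $\pi_j$ for $(s-1)\ell_j$ steps. Set

$$
L=\lceil\log_2H\rceil,\qquad \gamma=\frac1{Ls^7},\qquad B=\frac{N^2}{\gamma^3},
$$

and let $n$ be the least power of two with $Bn(s+1)\ge H$.

Time is cut into $B$ *blocks* of $n$ frames, each frame having $s+1$ steps. For a candidate $(\pi,\ell)$, a *cell* is a dyadic interval of $\ell$ frames. Every call to a policy starts a fresh copy with the appropriate horizon.

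The first routine limits a candidate's loss on one cell. It has its own side channel, nested inside the main steps of the cell.

**Algorithm 2: Guard$(\pi,\ell)$, on $s\ell$ steps.**

1. Run a side channel with parameters $(s-1,\ell)$, and run $\pi$ on its main steps.
2. After each frame, let $J$ be the frames so far. The first time $Y(J)-X(J)>s^3\Lambda\sqrt\ell$, abandon $\pi$ and run $\mathcal C$ on the remaining main steps.

The second routine decides whether a candidate should be run throughout a block. Here $a_i$, $X$ and $Y$ refer to the side channel of the block.

**Algorithm 3: Certify$(\pi,\ell)$, on the main steps of a block.** If $\ell>n/s^6$, copy $a_i$ in every frame. Otherwise put $h=\lceil s^{-3}\sqrt{n/\ell}\,\rceil$ and proceed as follows.

1. At the next unplayed frame $i$, consider the dyadic intervals $J$ that start there and have $|J|\le\ell$, from longest to shortest. For each, toss a coin with heads probability $q_J=\sqrt{|J|/n}$. Stop at the first head.
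2. If there is no head, copy $a_i$ for this frame.
3. If $J$ gets a head, *probe* it: run Guard$(\pi,\ell)$ on $J$ if $J$ is a cell, and run $\mathcal C$ on $J$ otherwise. Record a *hit* if $X(J)-Y(J)>3\Lambda\sqrt{|J|}$.
4. Repeat until the block ends or there are $h$ hits. At the $h$-th hit, *commit*: finish the current cell with $\mathcal C$, then run Guard$(\pi,\ell)$ on every remaining cell.

**Algorithm 4: CAS.** Let $p_1$ be uniform on the candidates. In block $b$:

1. Start a side channel with parameters $(s,n)$.
2. With probability $\gamma$, *explore* by drawing $j$ uniformly. Otherwise draw $j$ from $p_b$.
3. Run Certify$(\pi_j,\ell_j)$, and let $Z_b$ be the value of $Y-X$ on the block.
4. Put $\hat z_b=(N/\gamma)Z_be_j$ if the block explored, where $e_j$ is a unit vector. Put $\hat z_b=0$ otherwise.
5. Let $p_{b+1}$ be the Euclidean projection of $p_b-\hat z_b/(\sum_{b'\le b}\|\hat z_{b'}\|^2)^{1/2}$ onto the simplex, with $0/0=0$.

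## 5 Sharp Optimality of CAS

Throughout, $C$ and $c$ are absolute constants that may change between statements, and $\lesssim$ hides such a constant.

**Assumption 1.** There is $\kappa\ge1$ with the following property. For each horizon $t\le H$, one policy has expected regret at most $\kappa\sqrt{mt}$ for every $m$ and every environment with at most $m$ segments.

For both ways of counting segments, this holds automatically. Suk and Kpotufe (2022) give a policy for the standard MAB that uses only $K$ and $t$. Its expected regret is at most $C\sqrt{Kmt}\log^{a}(Kt)$, for an absolute constant $a$, whenever the horizon splits into $m$ intervals on each of which one arm stays optimal. We may therefore take

$$
\kappa=C\sqrt K\,L^a. \tag{3}
$$

If $K>H$, the trivial bound $t\le\sqrt{Kt}$ gives (3). Structured classes can have a much smaller $\kappa$ (Wei and Luo, 2021).

**Theorem 1.** *Suppose Assumption 1 holds, and let $\varepsilon\in(0,1)$. The inputs of CAS can be chosen so that, simultaneously for all $(2L/\varepsilon)^c\le M\le T\le H$ and all environments with at most $M$ segments,*

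$$
\mathcal R(T)\le\mathcal R^*(T,M-1)+\varepsilon\kappa\sqrt{MH}.
$$

Having $M-1$ on the right lets us remove the bound $H$ without loss.

**Corollary 1.** *Consider any class with $K$ arms, with segments counted by change-points or by best-arm switches. One policy, which knows neither $T$ nor $M$, satisfies*

$$
\mathcal R(T)\le\mathcal R^*(T,M)+C\frac{\sqrt{MKT}}{\log T}+C\sqrt{KT}\log^cT
$$

*for all $T\ge2$, all $M$, and all environments with at most $M$ segments. For the standard MAB with $K\ge2$ and $\log^{2c+2}T\le M\le T/K$, this gives*

$$
\mathcal R(T)\le\bigl(1+O(1/\log T)\bigr)\,\mathcal R^*(T,M).
$$

Theorem 1 follows from an oracle inequality for arbitrary candidates. To state it, cut the first $T$ steps into cells of $\ell_j$ frames. Ignore an incomplete last cell and all cells with more than $s^5$ segments. Delete two uniformly random steps from each frame, and run $\pi_j$ afresh on what remains of each cell. Let $\mathcal R_j(T)$ be the total expected regret of these runs.

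**Theorem 2.** *Suppose Assumption 1 holds, and run CAS with $\mathcal C$ and $\Lambda$ from Lemma 1 below. Let $N^2L^5s^{31}\le M\le T\le H$. For every environment with at most $M$ segments, and every candidate $j$ with*

$$
s^2\le M(s+1)\ell_j/T\le2s^2, \tag{4}
$$

*we have*

$$
\mathcal R(T)\le(1+C/s)\,\mathcal R_j(T)+C\Lambda\sqrt{MH/s}.
$$

Condition (4) says that the candidate restarts about once every $s^2$ segments. Some power of two always satisfies it, since $M(s+1)/T<s^2$.

**Remark 1 (Parameter tuning).** Take as candidates M-UCB with a grid of parameters and every dyadic cell length. Theorem 2 then competes with the best tuning on the actual environment, in the restarted sense of $\mathcal R_j$. It does not require the detectability assumption of Cao et al. More generally, if a candidate has regret at most $\alpha t+\beta m$ on $t$ steps with $m$ segments, then $\mathcal R_j(T)\le\alpha T+\beta(1+s^{-2})M$.

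**Remark 2 (Few changes).** Some restriction on $M$ is necessary, by an argument of Garivier and Moulines (2011). Let arm 1 pay $1/2$, and let arm 2 pay $0$ or $1$ without noise. Then $\mathcal R^*(T,1)\le1/2$, and checking arm 2 every $\lceil\sqrt T\rceil$ steps gives $\mathcal R^*(T,3)=O(\sqrt T)$. Suppose a policy pulls arm 2 at most $x$ times in expectation when it always pays $0$, where $x\ge1$ is an integer. Among $2x$ disjoint windows of length $\lfloor T/(2x)\rfloor$, one is unsampled with probability at least $1/2$. Making arm 2 pay $1$ there costs at least $\lfloor T/(2x)\rfloor/4$. So every policy exceeds $\mathcal R^*$ by $\Omega(\sqrt T)$ at $M=1$ or at $M=3$.

### 5.1 Proof Outline of Theorem 1

Write $\|U\|_2=(\mathbb EU^2)^{1/2}$. We may assume $H\ge N^2L^5s^{31}$, since Theorem 2 is otherwise vacuous. The first lemma converts Assumption 1 into a high-probability bound.

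**Lemma 1 (Base policy).** *Under Assumption 1 there are a policy $\mathcal C$ and a number $\Lambda=C\kappa L^5\ge5\sqrt L$ with the following property. On any environment with $t\le H$ steps and at most $m$ segments, $\mathcal C$ has regret at most $\Lambda\sqrt{mt}$ with probability at least $1-H^{-10}$.*

The next lemma shows that the side channel is a valid benchmark.

**Lemma 2 (Side channel).** *Run Algorithm 1 on at most $H$ steps with at most $m$ segments. Outside an event of probability $O(H^{-10})$, the side data are **good**, meaning that:*

*(a) the regret on the side steps is at most $\Lambda\sqrt{mn}$, and the total of $G$ is at most $2\Lambda\sqrt{mn}$;*

*(b) for any main policy and any interval $J$, conditionally on the side data and the history before $J$,*

$$
\bigl|X(J)-Y(J)-G(J)+R(J)\bigr|\le2\Lambda\sqrt{|J|} \tag{5}
$$

*with probability at least $1-2H^{-12}$.*

Guarding makes any candidate safe on a cell and barely harms a good one.

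**Lemma 3 (Guarding).** *Run Guard$(\pi,\ell)$ on an environment with at most $m$ segments, and let $R^+$ be its regret divided by $s$. Let $r$ be the expected regret of $\pi$ on the main steps when it is never abandoned, also divided by $s$. Then*

$$
\|R^+\|_2\lesssim\Lambda\sqrt\ell\,(s^3+\sqrt m), \tag{6}
$$

$$
\mathbb ER^+\le(1+C/s)\,r\,\mathbb I\{m\le s^5\}+C\Lambda\sqrt\ell\,(1+m/s^2). \tag{7}
$$

The following lemma is the central step.

**Lemma 4 (Certification).** *Fix a block with $m$ segments and good side data, and run Certify$(\pi,\ell)$. Let $R,X,Y$ refer to the whole block. For every candidate,*

$$
\|R\|_2+\|Y-X\|_2\lesssim Ls^6\Lambda\sqrt{mn}. \tag{8}
$$

*Suppose $\ell\le n/s^6$, and let $r_I^+$ be the value of $\mathbb ER^+$ on the main steps of cell $I$. Then*

$$
\mathbb ER\le\Bigl(1+\frac1s\Bigr)\sum_Ir_I^++C\Lambda\Bigl(\frac n{\sqrt\ell}+\frac{\sqrt{mn}}s+Ls^3\sqrt{m\ell+n}\Bigr). \tag{9}
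$$

**Remark 3.** The right side of (8) does not involve $\ell$. A candidate tuned for many changes is therefore affordable even in a stationary block. By (9), the correctly tuned candidate keeps its leading constant.

Bound (8) makes selection cheap.

**Lemma 5 (Selection).** *Fix good side data in the first $B'\le B$ blocks. Let $m_b$ be the number of segments in block $b$, and let $r_{b,j}$ be the value of $\mathbb ER$ there under candidate $j$. For every $j$, CAS satisfies*

$$
\mathbb E\sum_{b\le B'}R(\text{block }b)\le\sum_{b\le B'}r_{b,j}+\frac{C\Lambda}s\Bigl(Bn\sum_{b\le B'}m_b\Bigr)^{1/2}.
$$

Lemmas 1–5 give Theorem 2. It remains to find candidates. A minimax policy for one cell does not suffice, because the environment may spread its changes unevenly among cells. The last lemma deals with this.

**Lemma 6 (Minimax candidates).** *There is a list of at most $5Ls$ candidates with the following property. Whenever $s^{10}L\le M\le T\le H$, some candidate $j$ satisfies (4) and*

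$$
\mathcal R_j(T)\le(1+C/s)\bigl(\mathcal R^*(T,M-1)+1\bigr)
$$

*on every environment with at most $M$ segments.*

## 6 Conclusion

Once a piecewise-stationary bandit has more than polylogarithmically many changes, an agent gains nothing to first order from being told their number or the horizon. This follows from adaptation to the rate alone, and so applies to problems whose exact minimax regret is unknown.

Three questions remain. We do not know whether $M\to\infty$ at an arbitrarily slow rate suffices. We have not determined the true order of the additive price. Finally, Lemma 6 does not directly extend to variation budgets, because joining independently drawn cells uses too much variation.

## Appendix A: Detailed Proofs

Call an event *negligible* if its probability, under the conditioning in force, is $O(H^{-4})$. All rewards and regrets total at most $2H$. A negligible event therefore changes their means and $L^2$ norms by $O(1/H)$, which our error terms absorb.

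We use Azuma's inequality in the following form. A sum of at most $k$ martingale differences in $[-1,1]$ exceeds $5\sqrt{Lk}$ in absolute value with probability at most $2H^{-12}$.

### A.1 Proof of Lemma 1

**Construction.** Let $g=12L$ and $w=g(L+1)$. Cut the $t$ steps into groups of $w$, and play the fewer than $w$ leftover steps arbitrarily. Start $w$ independent copies of the policy of Assumption 1, with horizon $\lfloor t/w\rfloor$.

In each group, the live copies first choose their arms. A uniformly random permutation then assigns one step to each copy. The step of a dead copy is used to pull the arm of the first live copy, and that observation is discarded.

Start with $\theta=1$. After each group, as long as some live copy trails the best live copy in total reward by more than $\theta$, kill one such copy. Double $\theta$ after every $g$ kills. No copy is killed once $\theta\ge H$, so at most $gL$ die and at least $g$ are always alive.

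**Analysis.** Let dead copies continue on simulated observations. Given the permutations, the copies are independent, and each faces a fixed environment with at most $m$ segments. Put $x=8(L+1)\kappa\sqrt{mt}$, and call a copy *bad* if its full regret exceeds $x$. By Markov's inequality, the probability of having $g$ or more bad copies is at most

$$
\binom wg\bigl(8(L+1)\bigr)^{-g}\le(e/8)^g\le H^{-12}.
$$

For a copy and an initial run of groups, let $U$ be the sum of the group averages of $\Delta_t$ at its chosen arms. Let $V$ be the sum of the group averages of $\mu_t^*$, minus its reward. Both $V$ and the copy's regret differ from $U$ by martingales with increments in $[-1,1]$. Since $x\ge5\sqrt{Lt}$, these differences are at most $x$ for all copies and times, except with probability $4H^{-11}$. The two exceptional events have total probability at most $H^{-10}$. Suppose neither occurs.

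Every copy has $V\ge-x$, and every copy that is not bad has $V\le3x$. Once $\theta\ge4x$, only bad copies can be killed, and there are too few of them to double $\theta$ again. Hence $\theta\le8x$ throughout.

Some copy that is not bad is always alive. So every copy that survives a group has $V\le11x$ and $U\le12x$, and its $U$ over its whole life is at most $12x+1$. Every step in a group pulls the arm of a live copy. The total regret is therefore at most

$$
w^2(12x+1)+w\lesssim\kappa L^5\sqrt{mt}.\qquad\square
$$

### A.2 Proof of Lemma 2

Given their positions, the side steps form a fixed environment with at most $m$ segments. Lemma 1 bounds their regret.

The arm $a_i$ is chosen before the side step of frame $i$. Thus $\Delta_t(a_i)$ at the side step, and its average over the main steps, have the same conditional mean. Azuma's inequality gives $G\le\Lambda\sqrt{mn}+\Lambda\sqrt n$, which proves (a).

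Let $\mu^*(J)$ be the sum of $\mu_t^*$ over the main steps of $J$, divided by $d$. The same argument applied to rewards gives

$$
|Y(J)-\mu^*(J)+G(J)|\le\Lambda\sqrt{|J|}
$$

for all of the at most $H^2$ intervals, except with probability $2H^{-10}$. These events depend only on the side data.

Given the side data and the history before $J$, the quantity $X(J)-\mu^*(J)+R(J)$ is a sum of $|J|$ martingale differences in $[-1,1]$. A further use of Azuma's inequality proves (b). $\square$

Two consequences will be used repeatedly. Outside a negligible event, (5) holds for all intervals at once. Also, a fresh run of $\mathcal C$ on the main steps of $J$ satisfies, outside a negligible event,

$$
R(J)\le\Lambda\sqrt{m_J|J|}. \tag{10}
$$

### A.3 Proof of Lemma 3

Let $J$ consist of the frames before the last one in which $\pi$ is played. The test did not fire on $J$, so (5) gives

$$
R(J)\le G(J)+(s^3+2)\Lambda\sqrt\ell.
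$$

The last frame adds at most $1$. By Lemma 2 and (10), $G(J)\le2\Lambda\sqrt{m\ell}$, the run of $\mathcal C$ adds at most $\Lambda\sqrt{m\ell}$, and the side steps add at most $\Lambda\sqrt{m\ell}/s$. This proves (6).

If $m>s^5$, then $s^3+\sqrt m\le2m/s^2$, so (6) implies (7).

Otherwise, couple the run with one in which $\pi$ is never abandoned. If the test fires on $J$, then (5) and $G\ge0$ give $R(J)\ge(s^3-2)\Lambda\sqrt\ell$. By Markov's inequality, the probability $P$ that it fires satisfies $P\lesssim r/(s^3\Lambda\sqrt\ell)$, up to a negligible term. Gaps are nonnegative, so

$$
\mathbb ER^+\le r+C\Lambda\sqrt{m\ell}\,(P+1/s).
$$

Using $P\le\sqrt P$,

$$
\Lambda\sqrt{m\ell}\,P\lesssim\Bigl(\frac rs\cdot\frac{\Lambda\sqrt\ell\,m}{s^2}\Bigr)^{1/2}\le\frac rs+\frac{\Lambda\sqrt\ell\,m}{s^2}.
$$

Together with $\sqrt m/s\le1+m/s^2$, this proves (7). $\square$

### A.4 Proof of Lemma 4

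By (5), $|Y-X|\le R+G+2\Lambda\sqrt n$. So for (8) it suffices to bound $\|R\|_2$. If $\ell>n/s^6$, then $R=G\le2\Lambda\sqrt{mn}$. Assume from now on that $\ell\le n/s^6$, so that

$$
s^{-3}\sqrt{n/\ell}\le h\le2s^{-3}\sqrt{n/\ell}.
$$

Every frame is copied, probed, used to finish the cell of commitment, or in a later cell.

**Step 1: probes are cheap.** For each dyadic $J$ with $|J|\le\ell$, draw in advance an independent coin and an independent run of its probe, with normalized regret $R_J$. The actual probes are among the intervals with heads. By (6) and (10), $\|R_J\|_2\lesssim s^3\Lambda\sqrt{m_J|J|}$.

Fix a length $\lambda\le\ell$. By (1), $\sum_{|J|=\lambda}m_J\le m+n/\lambda$. The sum of $R_J$ over intervals of this length with heads has independent terms. By Cauchy–Schwarz, its mean is

$$
\lesssim s^3\Lambda\sqrt{\lambda/n}\,\sqrt{n(m+n/\lambda)}=s^3\Lambda\sqrt{m\lambda+n}.
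$$

Its variance is $\lesssim s^6\Lambda^2(m\lambda+n)$. There are at most $L+1$ lengths, and finishing the cell of commitment costs at most $\Lambda\sqrt{m\ell}$ by (10). So probes and that cell together contribute a regret with $L^2$ norm

$$
\lesssim Ls^3\Lambda\sqrt{m\ell+n}. \tag{11}
$$

**Step 2: commitment is unlikely when changes are few.** By (5) and $R(J)\ge0$, a hit on $J$ implies $G(J)>\Lambda\sqrt{|J|}$. Let $S$ count the dyadic intervals that have this property and a head. It is a sum of independent Bernoulli variables, and

$$
\mathbb ES\le\sum_J\frac{G(J)}{\Lambda\sqrt n}\le2(L+1)\sqrt m.
$$

Thus $\mathbb ES^2\lesssim L^2m$, and

$$
\mathbb P(\text{commit})\lesssim L^2m/h^2\le L^2s^6m\ell/n.
$$

Given the history at commitment, (6), (1) and Cauchy–Schwarz bound the $L^2$ norm of the regret in later cells by $Cs^3\Lambda\sqrt{n(m+n/\ell)}$. The unconditional second moment of that regret is therefore

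$$
\lesssim s^6\Lambda^2n\Bigl(m+\frac n\ell\,\mathbb P(\text{commit})\Bigr)\lesssim L^2s^{12}\Lambda^2mn.
$$

Copied frames cost at most $G\le2\Lambda\sqrt{mn}$. With (11), this proves (8).

**Step 3: few exploitable intervals precede commitment.** Call a cell $I$ *exploitable* if

$$
G(I)>(1+1/s)\,r_I^++5\Lambda\sqrt\ell.
$$

Call a shorter dyadic interval $J$ exploitable if $G(J)>6\Lambda\sqrt{m_J|J|}$. These properties are fixed by the side data. A single frame is never exploitable, because its $G$ is at most $1$.

Given the past, a probe of an exploitable interval is a hit with probability at least $1/(2s)$. For a cell, Markov's inequality gives $R(I)\le(1+1/s)r_I^+$ with probability at least $1/(s+1)$, and (5) then yields a hit. For a shorter interval, use (10) and (5).

Call an interval *visited* if Algorithm 3 tosses its coin. Let $W$ be the sum of $\sqrt{|J|}$ over visited exploitable intervals. Each of them yields a hit with conditional probability at least $q_J/(2s)$, and there are at most $h$ hits. Hence

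$$
\mathbb EW\le2sh\sqrt n\le\frac{4n}{s^2\sqrt\ell}. \tag{12}
$$

**Step 4: copied frames are nearly as good as the candidate.** Every dyadic interval of length at most $\ell$ that contains a copied frame was visited. Assign each copied frame to the largest such interval that is not exploitable. Distinct assigned intervals are disjoint.

If the assigned interval is a cell $I$, its copied frames cost at most $(1+1/s)r_I^++5\Lambda\sqrt\ell$. Such a cell starts before commitment. A cell that starts after commitment has conditional expected cost $r_I^+$. These two kinds of cell together contribute, in expectation, at most

$$
(1+1/s)\sum_Ir_I^++5\Lambda n/\sqrt\ell. \tag{13}
$$

Let $\mathcal P$ be the family of assigned intervals that are shorter than a cell. For each $J\in\mathcal P$, both its parent and its cell are visited and exploitable. Therefore

$$
\sum_{J\in\mathcal P}\sqrt{|J|}\le2W,\qquad\sum_{J\in\mathcal P}|J|\le\sqrt\ell\,W.
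$$

Using $\sqrt{m_J}\le1+\sqrt{m_J-1}$, (1) and Cauchy–Schwarz,

$$
\sum_{J\in\mathcal P}G(J)\le12\Lambda W+6\Lambda\bigl(m\sqrt\ell\,W\bigr)^{1/2}.
$$

By (12) and Jensen's inequality, the expectation of this sum is $\lesssim\Lambda n/\sqrt\ell+\Lambda\sqrt{mn}/s$. Adding (11) and (13) proves (9). $\square$

### A.5 Proof of Lemma 5

Let $y_b=CLs^6\Lambda\sqrt{m_bn}$ be the bound in (8). Under candidate $i$, given the side data and earlier blocks, $Z_b$ has mean

$$
r_{b,i}+Y(\text{block }b)-\mu^*(\text{block }b).
$$

The last two terms do not depend on $i$. Hence

$$
\mathbb E\langle\hat z_b,p_b-e_j\rangle=\mathbb E\sum_ip_{b,i}r_{b,i}-r_{b,j},\qquad\mathbb E\|\hat z_b\|^2\le N^2y_b^2/\gamma.
$$

We now apply the usual analysis of projected gradient descent (Zinkevich, 2003; Streeter and McMahan, 2010). Put $S_b=\sum_{b'\le b}\|\hat z_{b'}\|^2$. Projection does not increase distances, so

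$$
\langle\hat z_b,p_b-e_j\rangle\le\frac{\sqrt{S_b}}2\bigl(\|p_b-e_j\|^2-\|p_{b+1}-e_j\|^2\bigr)+\frac{\|\hat z_b\|^2}{2\sqrt{S_b}}.
$$

The simplex has squared diameter $2$, so the sum over $b\le B'$ is at most $2\sqrt{S_{B'}}$.

Exploration adds at most $\gamma y_b$ in block $b$. Since $N^2/\gamma=\gamma^2B$, the total excess over candidate $j$ is at most

$$
\gamma\sum_by_b+2\Bigl(\frac{N^2}\gamma\sum_by_b^2\Bigr)^{1/2}\le3\gamma\Bigl(B\sum_by_b^2\Bigr)^{1/2}.
$$

Substituting $\gamma Ls^6=1/s$ completes the proof. $\square$

### A.6 Proof of Lemma 6

**The candidates.** Take $\ell\in\{1,2,4,\dots,2^L\}$ and $\bar m\in\{s^2,s^2+s,\dots,3s^2\}$. There are at most $5Ls$ such pairs. Consider environments $e$ of length $(s-1)\ell$ whose number of segments $m(e)$ is at most $s^5$. Let $\mathcal Q$ be the convex set of finitely supported measures $Q$ on them with total mass at most $1$ and $\int m\,dQ\le\bar m$. Let $\rho(\pi,Q)$ be the integral under $Q$ of the expected regret of $\pi$.

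There are finitely many deterministic policies of this length, so the randomized policies form a compact simplex. The payoff $\rho$ is affine in each argument and continuous in $\pi$. Under these conditions the minimax theorem (Fan, 1953) gives

$$
v:=\min_\pi\sup_{Q\in\mathcal Q}\rho(\pi,Q)=\sup_{Q\in\mathcal Q}\min_\pi\rho(\pi,Q).
$$

The candidate for $(\ell,\bar m)$ is a minimizer on the left.

**Bounding $\mathcal R_j$ by $v$.** Given $T$ and $M$, choose $\ell$ satisfying (4). Put $\nu=T/((s+1)\ell)$ and $u=M/\nu\in[s^2,2s^2]$. Let $\bar m$ be the least multiple of $s$ that is at least $u+1$.

There are at most $\nu$ complete cells, and by (1) they have at most $M+\nu$ segments in total. Sum the laws of the randomly thinned cells that appear in $\mathcal R_j(T)$, and divide by $\nu$. The result belongs to $\mathcal Q$. Hence $\mathcal R_j(T)\le\nu v$.

**Bounding $v$ by $\mathcal R^*$.** Take any $Q\in\mathcal Q$, and put its missing mass on a constant environment. Draw $\nu'=\lfloor(1-4/s)\nu\rfloor$ independent pieces from this law. Concatenate them and repeat the last model up to time $T$.

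Each piece has at most $s^5$ segments, and on average at most $\bar m+1\le(1+2/s)u$. The total over the pieces therefore has mean at most $(1-2/s)M$. Also $M-1\ge(1-1/s)M$ and $\nu'\le M/s^2$. By Hoeffding's inequality, the total exceeds $M-1$ with probability at most

$$
\exp\Bigl(-\frac{2(M/s)^2}{\nu's^{10}}\Bigr)\le\exp(-2M/s^{10})\le H^{-2}.
$$

So a minimax policy for $(T,M-1)$ has expected regret at most $\mathcal R^*(T,M-1)+1$ on this random environment. Each piece is independent of everything before it, so the same policy has expected regret at least $\min_\pi\rho(\pi,Q)$ on each piece. Taking the supremum over $Q$ gives

$$
\nu'v\le\mathcal R^*(T,M-1)+1.
$$

Finally, $\nu\ge s$ implies $\nu'\ge(1-5/s)\nu$, which completes the proof. $\square$

### A.7 Proofs of Theorems 2 and 1

**Theorem 2.** Extend the environment beyond $T$ by repeating its last model. Put $\ell=\ell_j$, $F=T/(s+1)$ and $\Gamma=\Lambda\sqrt{MBn}$. The hypotheses give

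$$
F\le Bn\le2H/s,\qquad M\ge L^2s^{10}B,\qquad s^2F\le M\ell\le2s^2F.
$$

In particular $\ell\le n/s^6$, and $\sum_bm_b\le M+B\le2M$. Outside a negligible event the side data of all blocks are good, and we condition on them.

Apply Lemma 5 to the blocks completed by time $T$. Then apply (9) to each such block, and (7) to each of its cells, using the number $m_I$ of segments in the cell before any deletion. After averaging over the side data, the leading terms total at most $(1+C/s)\mathcal R_j(T)/s$.

Every error term is $\lesssim\Gamma/s$. This is immediate for the error in Lemma 5 and for $\sum_b\Lambda\sqrt{m_bn}/s$. For the others,

$$
\Lambda\sqrt\ell\sum_I\Bigl(1+\frac{m_I}{s^2}\Bigr)+\sum_b\frac{\Lambda n}{\sqrt\ell}\lesssim\frac{\Lambda F}{\sqrt\ell}\le\frac{\Lambda\sqrt{MF}}s,
$$

$$
Ls^3\Lambda\sum_b\sqrt{m_b\ell+n}\le Ls^3\Lambda\sqrt{B(2M\ell+F)}\lesssim Ls^4\Lambda\sqrt{BF}\le\frac{\Lambda\sqrt{MF}}s.
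$$

By (8), a block that is incomplete at time $T$ adds $\lesssim Ls^6\Lambda\sqrt{Mn}=Ls^6\Gamma/\sqrt B\le\Gamma/s$.

Multiply by $s$ to undo the normalization, and add the regret on the side steps, which is at most $\sum_b\Lambda\sqrt{m_bn}\lesssim\Gamma$. We obtain

$$
\mathcal R(T)\le(1+C/s)\mathcal R_j(T)+C\Gamma,\qquad\Gamma\le\Lambda\sqrt{2MH/s}.\qquad\square
$$

**Theorem 1.** Apply Theorem 2 to the candidates of Lemma 6. Assumption 1 gives $\mathcal R^*(T,M-1)\le\kappa\sqrt{MT}$, so the factors $1+C/s$ can be moved into the additive term. For $25L^7s^{33}\le M\le T\le H$,

$$
\mathcal R(T)\le\mathcal R^*(T,M-1)+C\kappa L^5\sqrt{MH/s}.
$$

Take $s=\max\{8,\lceil(CL^5/\varepsilon)^2\rceil\}$. Then $25L^7s^{33}\le(2L/\varepsilon)^c$ for an absolute constant $c$. $\square$

### A.8 Proof of Corollary 1

Use consecutive epochs of lengths $2^i$, for $i\ge1$. In epoch $i$, run the policy of Theorem 1 with $H=2^i$, with $\kappa_i=C\sqrt K\,i^a$ from (3), and with $\varepsilon_i=(2i)^{-a-1}$. Its threshold $M_i^0=\lceil(2i/\varepsilon_i)^c\rceil$ is polynomial in $i$. If $2^i<M_i^0$, play arbitrarily. Let $T_i$ and $M_i$ be the numbers of steps and segments of epoch $i$ up to time $T$.

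Consider the epochs with $M_i\ge M_i^0$. By Theorem 1, (1) and (2), they contribute at most

$$
\sum_i\mathcal R^*(T_i,M_i-1)+C\sum_i\frac{\sqrt{KM2^i}}i\le\mathcal R^*(T,M)+C\frac{\sqrt{MKT}}{\log T}.
$$

Any other epoch contributes $\lesssim\kappa_i(M_i^02^i)^{1/2}$. If $T_i\ge M_i^0$, this follows from Theorem 1 with $M_i^0$ segments and Assumption 1. Otherwise it follows from the trivial bound $T_i$. These contributions sum to at most $C\sqrt{KT}\log^cT$, which proves the first claim.

For the standard MAB, the stationary Bernoulli lower bound of Auer et al. (2002) gives $\mathcal R^*(t,1)\gtrsim\sqrt{Kt}$ for $t\ge K\ge2$. By (2), for $M\le T/K$,

$$
\mathcal R^*(T,M)\ge M\,\mathcal R^*(\lfloor T/M\rfloor,1)\gtrsim\sqrt{MKT}.
$$

When $M\ge\log^{2c+2}T$, both additive terms are therefore $O(\mathcal R^*(T,M)/\log T)$. $\square$
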